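# On the Computational Complexity of Multi-Agent Pathfinding without Waiting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents may wait, solvability of multi-agent pathfinding is a polynomial-time problem on undirected graphs and NP-complete on directed ones. We show that this ranking is reversed when agents have to keep moving. Under the usual rules for synchronous steps (no shared vertices, no swaps), deciding whether all agents can be at their destinations at the same time is PSPACE-complete on undirected grid graphs, but only NP-complete on digraphs without two-way edges. Membership in NP holds although the short solution hypothesis fails: on such digraphs with $n$ vertices, the worst-case length of a shortest plan is $\exp(\Theta(\sqrt{n\log n}))$. The NP bound and the length bound extend to any choice of vertices at which waiting is allowed, provided it is allowed at both ends of every two-way edge.

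## 1 Introduction

In multi-agent pathfinding (MAPF), agents on a graph have to reach given destinations without colliding. It is normally taken for granted that an agent can stand still. This is not true of aircraft, of parcels on a conveyor, or of vehicles in a no-stopping zone. Figure 1 shows that the difference matters.

```
u0 --> u1          v0 --> v1 --> v2
 ^     |            ^            |
 |     v            |            v
 +---- u2          v4 <--------- v3
```

*Figure 1: Two roundabouts*

One agent wants to go from $u_0$ to $u_2$ and another from $v_0$ to $v_4$. If the first can wait at $u_2$, four steps suffice. If neither can wait, they are at their destinations together for the first time after 14 steps. With more roundabouts, the delay grows faster than any polynomial.

With waiting, the complexity of solvability is well understood. It is polynomial on undirected graphs [9], also when fully occupied cycles may rotate [20], and on strongly biconnected digraphs with two empty vertices [4]. Nebel [11] proved NP-hardness on general digraphs and asked where between NP and PSPACE the problem lies. He showed that it is in NP if solvable instances on strongly connected digraphs have plans of polynomial length, and he later proved this *short solution hypothesis* [12]. The starting point of that proof, also observed by Ardizzoni et al. [1], is that a move on a cycle can be undone while all agents outside the cycle wait.

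PSPACE-completeness is known when the agents have a size [6, 21] or a fixed axis of motion [5]. For routing without waiting, the closest work appears to be that of Hoch et al. [8], who study disjoint non-stop trajectories with release dates on paths, grids and meshes and obtain polynomial and NP-hard cases. We are not aware of an earlier classification of MAPF solvability on arbitrary graphs without waiting.

We provide one for undirected graphs and for one-way graphs.

| | undirected graphs | digraphs without two-way edges |
|---|---|---|
| waiting everywhere | polynomial [9, 20] | NP-complete [11, 12] |
| waiting nowhere | **PSPACE-complete** (Theorem 1) | **NP-complete** (Theorem 6) |

The first new entry says that deleting the wait action from ordinary MAPF on grids takes it from P to PSPACE-complete. This holds even for anonymous agents. The second entry cannot be obtained by guessing a plan, because plans can be superpolynomially long even on strongly connected digraphs. We show instead that they can always be compressed. This may be unexpected, since the problem asks for disjoint paths in a periodic graph, and periodic versions of NP-complete problems are typically PSPACE-complete [13].

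The NP bound allows an arbitrary set of vertices at which agents may wait, as long as it contains both ends of every two-way edge. It therefore includes Nebel's NP bound for the variant with rotations [12]. It also holds on all digraphs if agents may swap places. So the jump to PSPACE needs both the ban on swaps and two-way edges at which an agent cannot stop.

## 2 Notation and Terminology

A *digraph* $D=(V,A)$ has no loops unless stated otherwise, and $n=|V|$. A *two-way edge* is a pair $\{u,v\}$ with $(u,v),(v,u)\in A$. A digraph is *oriented* if it has no two-way edge, and *undirected* if every arc belongs to one. A *grid graph* is a finite induced subgraph of the undirected square lattice $\mathbb Z^2$.

An instance of *MAPF with restricted waiting (rwMAPF)* consists of a digraph $D$, a set $W\subseteq V$ of *stopping places*, a non-empty set $R$ of agents, an initial state $s$ and a goal state $t$. A *state* is an injective function $R\to V$, and $t(r)$ is the *destination* of $r$. A *step* leads from a state $\sigma$ to a state $\sigma'$ if the following conditions hold.

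1. For every agent $r$, either $(\sigma(r),\sigma'(r))\in A$ or $\sigma'(r)=\sigma(r)\in W$.
2. No two agents exchange their positions (the *swap rule*).

In particular, an agent may enter a vertex that is vacated in the same step. These are the standard vertex and swapping conflicts [17]. A *plan* is a sequence of steps from $s$ to $t$, and its *length* is the number of steps. The problem is to decide whether a plan exists. In the *anonymous* variant, the final state only has to occupy the set $t(R)$.

For $W=V$, every step can be split into single moves and rotations of fully occupied cycles, so we obtain the problem of [11] with rotations. For $W=\emptyset$, we speak of *no-wait* instances. An instance is *tame* if both ends of every two-way edge are stopping places. All instances on oriented graphs are tame, and so are all instances with $W=V$.

## 3 Lower Bounds for *rwMAPF*

On an undirected graph, an agent that cannot wait can still shuttle along an edge, so one might expect little to change. However, on a bipartite graph the agents now fall into two classes that are always on opposite sides. Agents of the same class compete for vertices, while agents of different classes compete only for edges. These two kinds of competition are enough to build logic gates.

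We use nondeterministic constraint logic. A *constraint graph* is a planar cubic graph $F$ whose vertices have type OR or AND. Each AND vertex has a distinguished *main edge*. An orientation of $F$ is *legal* if every OR vertex has an incoming edge, and every AND vertex has its main edge or both of its other edges incoming. A *reversal* turns one edge around and must preserve legality. Hearn and Demaine [6, 7] proved that it is PSPACE-complete to decide whether one given legal orientation can be turned into another by reversals. The same holds for deciding whether, from a given legal orientation, a given edge can eventually be reversed.

**Theorem 1.** *The rwMAPF problem is PSPACE-complete for no-wait instances on undirected grid graphs. This also holds for anonymous agents.*

*Proof.* Membership is Proposition 5 below. For hardness, let $F$ be a constraint graph with legal orientations $\omega^s$ and $\omega^t$.

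*The grid.* We use the three tiles of Figure 2, in which dots are obstacles. Cells with capital letters are called *posts*, and the other free cells are called *spots*. The *ports* of a tile are the two ends of its long row and, for the AND and OR tiles, the topmost free cell.

```
           AND                         OR
. . . . . . + . . . . . .
. . . + G b P . . . . . .
. . . . . . + . + . . . .
. + . + G b P . G . . + .     . . . . . + . . . . .
. G . . . . + P b . . G .     . . . . . P b G + . .
. b . + . + . + . + . b .     . . . . . + . . . . .
+ P a S b S a A b S a P +     + P + P + O + P + P +
. . G . G . G . G . G . .     . b . b . b . b . b .
. . + . + . + . + . + . .     . G . G . G . G . G .
                              . + . + . + . + . + .
        isolator
    . + . . . . . + .
    . G . . . . . G .
    . b . + . + . b .
    + P a S b S a P +
    . . G . G . G . .
    . . + . + . + . .
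```

*Figure 2: The tiles*

Take an orthogonal grid drawing of $F$ of polynomial size [19] and magnify it by a large constant. Put the appropriate tile on each vertex and a (possibly rotated) isolator on a straight piece of each edge. Place the tiles so that posts have even coordinate sum.

Join the ports by paths that follow the drawing. Near a vertex, the three paths are led to the ports without crossing, and the main edge of an AND vertex goes to the left port. This is possible because the other two edges play symmetric roles. The paths leave the ports in a straight line, and bends and unrelated parts are kept at least 20 cells apart.

On these paths, even cells become `P` and odd cells become `+`. Every such `P` receives a tooth `b G +` perpendicular to the path, as in the tiles. Near a bend, the teeth point to the outer side. Thus no cells touch except along paths, along teeth, and as shown in the tiles. We obtain a grid graph of polynomial size in which every edge joins a post and a spot.

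Each vertex of $F$ is now represented by a *vertex post* `A` or `O`. Each edge of $F$ is represented by a *channel*, a path between two vertex posts whose *inner posts* are of type `P` or `S`. The posts `G` are called *guards*. Each guard has exactly two neighbours, a leaf and a spot marked `a` or `b`, and each marked spot has exactly one guard.

*Placements.* A *placement* is a pair $(\alpha,\beta)$ of injective maps, each sending every post to an adjacent spot, with the following properties.

- We have $\alpha(r)\neq\beta(r)$ for every post $r$.
- The guard of a spot marked `a` is sent to that spot by $\beta$ and to its leaf by $\alpha$. For a spot marked `b`, it is the other way round.

Hence the other posts can use a spot marked `a` only through $\alpha$, and a spot marked `b` only through $\beta$. We regard $\alpha$ and $\beta$ as matchings. Every cycle of the grid graph passes through an isolator and therefore contains spots with both marks. So the edges available to $\alpha$ form a forest, and so do the edges available to $\beta$. In particular, each of the two matchings is determined by its image.

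A post $r$ *claims* a channel spot $z$ if $z$ is marked `b` and $\beta(r)=z$, or if $z$ is not marked `b` and $\alpha(r)=z$. No spot is claimed twice. The possibilities at a post are as follows.

- At a post `P` or `O`, the only neighbour outside the channels is marked `b`, and no channel neighbour is. So the post claims exactly one channel spot, namely $\alpha(r)$.
- A post `S` or `A` has a neighbour $x$ marked `a`, a neighbour $y$ marked `b`, and an unmarked neighbour $z$. So $(\alpha(r),\beta(r))$ is one of
$$(x,z),\qquad (x,y),\qquad (z,y). \tag{1}$$
For `S`, the spot $z$ is a leaf, and the post claims $x$, or $y$, or both. For `A`, the spot $z$ lies on a channel, and the post claims $x$ or both of $y$ and $z$. Here $x$ lies on the channel of the main edge.

Say that a vertex of $F$ *uses* an incident edge if its post claims the adjacent spot of that channel. A channel with $m$ inner posts has $m+1$ spots, and the inner posts claim at least $m$ of them. So an edge is used by at most one of its ends. A placement *fits* an orientation if every used edge is directed towards the vertex that uses it. By the list above, any orientation that a placement fits is legal.

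A placement is *tidy* for a legal orientation if the following conditions hold.

- $\beta$ sends every `P` and every `O` into its tooth.
- On the channel of an edge directed from $u$ to $v$, every inner post claims only its spot on the side of $u$.
- The placement fits the orientation.

Every legal orientation has a tidy placement: treat the inner posts as prescribed, and let each vertex post claim incoming edges that witness legality. Fix tidy placements $(\alpha^s,\beta^s)$ and $(\alpha^t,\beta^t)$ for $\omega^s$ and $\omega^t$.

*The agents.* Every post $r$ has an $a$-agent and a $b$-agent. In the initial state, the $a$-agent is on $r$ and the $b$-agent is on $\beta^s(r)$. In the goal state, they are on $r$ and $\beta^t(r)$. There are no stopping places.

*Steps correspond to placements.* Consider any sequence of steps from the initial state. At even times the $a$-agents are on posts and the $b$-agents on spots, and at odd times it is the other way round. Each class has as many agents as there are posts. So in step $\tau\ge1$, the edges traversed by the two classes form matchings $\alpha_\tau$ and $\beta_\tau$ that cover all posts. The swap rule says that $\alpha_\tau(r)\ne\beta_\tau(r)$ for all $r$. Put $(\alpha_0,\beta_0)=(\alpha^s,\beta^s)$.

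For odd $\tau$, the matchings $\alpha_\tau$ and $\alpha_{\tau+1}$ have the same image, namely the positions of the $a$-agents at time $\tau$. Likewise, $\beta_\tau$ and $\beta_{\tau+1}$ have the same image for even $\tau$. A guard is matched to its leaf exactly when that leaf is in the image. So from $\tau$ to $\tau+1$, one of the two matchings keeps its value at each guard, and the swap rule forces the other to keep its value too. By induction, every $(\alpha_\tau,\beta_\tau)$ is a placement. Since the matchings of a placement are determined by their images,
$$\alpha_{\tau+1}=\alpha_\tau \text{ for odd }\tau,\qquad \beta_{\tau+1}=\beta_\tau\text{ for even }\tau .$$
In particular, every agent always returns to its own post.

Suppose that at time $T$ the agents occupy the set of destinations. Then $T$ is even, because at an odd time the wrong neighbour of each guard is occupied. Hence $\beta_T=\beta^t$, and every agent is at its own destination. So the labelled and the anonymous instance are equivalent. Appending $(\alpha^t,\beta^t)$, we obtain a sequence of placements from $(\alpha^s,\beta^s)$ to $(\alpha^t,\beta^t)$ in which only one of the two matchings changes at a time.

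Conversely, every such sequence yields a plan. The agents shuttle along the current placement. They adopt a new $\alpha$ in an odd step and a new $\beta$ in an even step, and the plan ends at an even time.

A change of one matching can be split into *shifts*, each of which changes the value at a single post. Indeed, the symmetric difference of the old and the new matching lies in a forest and has degree 0 or 2 at every post. So it consists of paths that end in spots. We shift along each path, beginning at its currently unmatched end. Only edges of the old or the new matching occur, so all intermediate pairs are placements.

It remains to show that $(\alpha^t,\beta^t)$ can be reached from $(\alpha^s,\beta^s)$ by shifts if and only if $\omega^t$ can be reached from $\omega^s$ by reversals.

*From shifts to reversals.* We maintain an orientation that the current placement fits, starting with $\omega^s$. A shift creates at most one new claim. If a vertex thereby starts to use an edge that points away from it, we reverse that edge. The other end does not use the edge, so the new placement fits the new orientation, which is therefore legal. At the end, $(\alpha^t,\beta^t)$ fits both our orientation and $\omega^t$. These differ only in unused edges, which we reverse one by one.

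*From reversals to shifts.* Fix a legal orientation and a vertex $v$. The choices at the post of $v$ that are allowed in a tidy placement are connected by shifts. For `O`, this is immediate. For `A`, consecutive pairs in (1) differ by one shift, and the middle pair is allowed whenever both outer pairs are.

Now suppose that an edge directed towards $v$ is to be reversed. Since the result is legal, the post of $v$ can first shift to a choice that does not use this edge. Then the inner posts of the channel, starting next to $v$, move their claims one after another to the side of $v$. This takes one shift at a `P` and two shifts, through $(x,y)$, at an `S`. The result is tidy for the new orientation. After the last reversal, the vertex posts shift to their choices in $(\alpha^t,\beta^t)$. ∎

No cycle ever rotates in this construction, because the two channel edges at a marked spot are never traversed in the same step. So the theorem does not depend on whether rotations are allowed.

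One might suspect that the hardness comes from the requirement that all agents arrive simultaneously. If we add a one-way exit to the grid, this requirement can be removed.

**Proposition 2.** *The rwMAPF problem on general digraphs is PSPACE-hard even if every destination is a stopping place.*

*Proof.* We reduce from the question whether an edge $e$, initially directed from $u$ to $v$, can eventually be reversed. We may assume that $F$ is connected. Build the grid and the initial state as before. Choose a post $r$ of type `P` on the channel of $e$, and let $z$ be its channel spot on the side of $v$. Call the $a$-agent of $r$ the *key* and all other agents of the grid *ordinary*.

Add vertices $j,w,d',d$ and a destination $d_o$ for every ordinary agent $o$. All new vertices except $j$ are stopping places. The new arcs are
$$z\to j,\quad j\to d',\quad d'\to d,\quad j\to w,\quad w\to d',\quad w\to d_o .$$
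The key has destination $d$. One further agent, the *plug*, starts on $w$ and has destination $d'$.

In a plan, the plug can only move to $d'$ and stay there, so the key must pass $d'$ earlier. An ordinary agent on $j$ has to enter $w$ in the next step, which requires the plug to leave $w$. Hence the key is the first agent to enter $j$. Until then, the analysis of Theorem 1 applies. When the key is on $z$, the post $r$ claims $z$. The inner posts between $z$ and $v$ then claim all remaining spots on that side, so $v$ does not use $e$. In the orientation that we maintain, $e$ has therefore been reversed or can be reversed now.

Conversely, if $e$ can be reversed, we reach a tidy placement with $\alpha(r)=z$. The key leaves, the plug moves to $d'$, and each ordinary agent keeps shuttling along its edge. Repeatedly choose an agent whose edge contains a vertex of minimum distance from $z$. When the agent is on that vertex, it follows a shortest path to $z$ and continues through $j$ and $w$ to its destination. The later vertices of this path are not on the edge of any remaining agent, so no conflict arises. ∎

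On oriented graphs, the roundabouts of Figure 1 give two simple lower bounds. The first uses the Chinese remainder encoding of Stockmeyer and Meyer [18].

**Proposition 3.** *The rwMAPF problem is NP-hard for no-wait instances on oriented graphs, also for anonymous agents.*

*Proof.* Take a 3SAT formula with three distinct variables in each clause, and let $q_i$ be the $i$-th prime. An integer $\tau\geq0$ encodes the assignment in which the $i$-th variable is true if and only if $q_i$ divides $\tau$. Every assignment has a code.

For each clause, build a directed cycle whose length is the product of its three primes, with one agent on position 0. The destination of this agent is a new vertex without outgoing arcs. It receives an arc from position $\ell$ if and only if $\ell$ encodes an assignment that satisfies the clause. Every agent has to enter its destination in the last step. So there is a plan of length $\tau+1$ if and only if $\tau$ encodes a satisfying assignment. ∎

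**Proposition 4.** *There are solvable no-wait instances on strongly connected oriented graphs with at most $n$ vertices whose shortest plans have length $\exp((1+o(1))\sqrt{n\ln n})$.*

*Proof.* Take disjoint directed cycles whose lengths are the first $m\ge2$ odd primes, with $m$ maximal such that their sum is at most $n$. Join them in a ring by arcs from position 0 of each cycle to position 2 of the next. Put an agent on every vertex, with the preceding vertex of its cycle as its destination.

The joining arcs can never be used, because the agent on position 1 has no choice but to enter position 2. So the shortest plan has length $Q-1$, where $Q$ is the product of the primes. The estimate follows from the prime number theorem. ∎

## 4 Upper Bounds for *rwMAPF*

The general upper bound is obtained as in [11].

**Proposition 5.** *The rwMAPF problem and its anonymous variant are in PSPACE.*

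*Proof.* Guess the steps one at a time, storing only the current state, and apply Savitch's theorem [16]. ∎

By Proposition 4, the short solution hypothesis is false without waiting. Nevertheless, tame instances do not become harder.

**Theorem 6.** *The rwMAPF problem is NP-complete on tame instances. If the swap rule is dropped, it is NP-complete on all instances. Both statements also hold for anonymous agents.*

The idea is to replace waiting by riding on a fixed family of disjoint cycles. If this family covers as many vertices as possible, then agents that survive long enough can always get onto it. This implies that only polynomially many steps of a plan are irreversible. The reversible parts are then compressed by group theory.

First we remove the swap rule. Let $H$ be a digraph on $N$ vertices in which loops are allowed. A *shape* is a set of vertices of $H$. A *transition* is an injective map $e$ on a shape such that every $(x,e(x))$ is an arc. A *run* is a sequence of transitions, each defined on the image of the previous one. Its *effect* is their product, where products are read from left to right. The empty run has an identity map as its effect. A shape $Y$ is *reachable* from $X$ if some effect maps $X$ onto $Y$.

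If the swap rule is dropped, let $H$ be $D$ with a loop at each stopping place. For a tame instance, let $H$ have the vertices of $D$ and the following *midpoints*:

- for each arc $(u,v)$ not in a two-way edge, a vertex $m$ with $u\to m\to v$;
- for each $w\in W$, a vertex $m$ with $w\to m\to w$;
- for each two-way edge $\{u,v\}$, a single vertex $m$ with arcs from and to both $u$ and $v$.

Then steps in $D$ correspond exactly to pairs of transitions in $H$ starting in $V$. The shared midpoint prevents swaps. It also lets an agent return to where it came from, which is a legal wait because the instance is tame. In both cases $N=O(n^2)$, and the instance is solvable if and only if the map $s(r)\mapsto t(r)$ is an effect. The anonymous instance is solvable if and only if $t(R)$ is reachable from $s(R)$.

A *certificate* is a list of partial maps on the vertices of $H$. Each entry must be a transition, the identity on some shape, or the product of two earlier entries, defined wherever both can be applied in turn. Certificates can be checked in polynomial time. Every entry is an effect, since removing agents from a run leaves a run. We will show that, conversely, every effect occurs in a certificate of polynomial size.

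Choose vertex-disjoint cycles of $H$, possibly loops, that together cover a set $C$ of maximum size $\nu$. If $\nu=0$, all runs with at least one agent have fewer than $N$ transitions and there is nothing to prove. So assume $\nu\geq1$. Let $p$ be the permutation that sends each vertex of $C$ to its successor, and let $\Pi$ be the order of $p$. A *ride* applies $p$ fewer than $\Pi$ times to a shape contained in $C$. By repeated squaring, its effect has a certificate with $O(1+\log \Pi)$ entries, and $\Pi\le N!$. A run is *cheap* if it consists of at most $5N^3$ single transitions and rides. The effects of cheap runs have certificates of polynomial size.

The *time-expanded graph* has nodes $(v,\tau)$ for $\tau\in\mathbb Z$, and an arc from $(u,\tau)$ to $(v,\tau+1)$ for each arc $(u,v)$ of $H$. A run with a given starting time is a family of disjoint paths in this graph. The *lanes* are the $\nu$ paths $\{(p^\tau(c),\tau):\tau\in\mathbb Z\}$ with $c\in C$. They partition $C\times\mathbb Z$, and each is invariant under a time shift by $\Pi$.

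Put $M=N^2$. The next lemma is a version of the known relation between long-term throughput and disjoint cycles, due to Orlin [14] and Poljak [15].

**Lemma 7.** *For every time $\theta$, there is a set $K_\theta$, consisting of exactly one node from each lane, that meets every path from time $\theta$ to time $\theta+M$.*

*Proof.* Consider $q$ disjoint such paths. Each projects to a walk in $H$, which decomposes into cycles and a path with at most $N-1$ arcs. The cycles of all these walks form a multi-digraph with at least $q(M-N+1)$ arcs. At every vertex, its in-degree equals its out-degree and is at most $M$.

Add dummy loops to make all degrees equal to $M$. By König's theorem on regular bipartite multigraphs, the result splits into $M$ permutations. Without its dummy loops, each permutation is a family of disjoint cycles of $H$ and so has at most $\nu$ arcs. Hence $q(M-N+1)\le M\nu$. For $q=\nu+1$, this would give $M\le(\nu+1)(N-1)<N^2$, which is false.

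By Menger's theorem, some set of $\nu$ nodes therefore meets all the paths. Since the $\nu$ lanes are disjoint, it has exactly one node on each. ∎

**Lemma 8.** *Consider a run from shape $X$ at time $\theta$ to shape $Y$ at time $\theta+M$. In the same time interval, there is a run that starts in $X$ and ends with every agent on a lane that it visits in the given run. Likewise, there is a run that starts with every agent on a lane that it visits in the given run and ends in $Y$.*

*Proof.* Let each agent follow its given path up to its first node in $K_\theta$, and then stay on the lane of that node. These lanes are distinct, and the initial pieces are disjoint. Suppose that the initial piece of one agent meets the lane of another agent after the node of $K_\theta$ on that lane. The meeting point is not in $K_\theta$. Following the initial piece to this point and the lane from there on gives a path that avoids $K_\theta$, contradicting Lemma 7. So the new paths are disjoint.

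The second statement is symmetric, using the last node of each path in $K_\theta$. ∎

A *hop* is a path in the time-expanded graph from one lane to a different lane whose inner nodes lie on no lane. By the maximality of $C$, the digraph $H-C$ is acyclic, so a hop has at most $N$ arcs. The *lane graph* has the lanes as vertices and an arc wherever there is a hop. The lanes visited by one agent during a run form a walk in the lane graph, apart from repetitions.

Suppose that all agents are on lanes, and that the lane graph has an arc from an occupied lane to an empty one. After one ride, a time shift of the corresponding hop is available. The agent concerned can take it while all others stay on their lanes. This costs one ride and at most $N$ transitions.

**Lemma 9.** *Consider two runs of $M$ transitions for the same agents, with arbitrary starting times. Let the first start in shape $X$ and the second end in shape $Y$. Suppose that for each agent, every lane it visits in the second run is reachable in the lane graph from every lane it visits in the first. Then there is a cheap run from $X$ to $Y$.*

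*Proof.* By Lemma 8, we can get from $X$ onto a set $U$ of lanes. We can also get from a set $U'$ of lanes to $Y$, starting at any time congruent modulo $\Pi$ to the starting time of the second run. By assumption, there are walks in the lane graph that match $U$ bijectively to $U'$, of total length at most $N^2$.

Suppose $U\neq U'$. Take the walk that ends in some $y\in U'\setminus U$, and let $x$ be its start. Let $z$ be its last lane in $U$ and $z'$ the next lane. Let the agent on $z$ hop to the empty lane $z'$, and replace $z$ by $z'$ in $U$. Assign to $z'$ the rest of the walk to $y$. If $z\ne x$, assign to $x$ the part of the wal up to $z$, followed by the old walk of $z$. We again have a matching by walks, and its total length has decreased.

So $U=U'$ after at most $N^2$ hops. One more ride brings us to a suitable time for leaving the lanes. The number of transitions and rides is at most $2M+N^2(N+1)+1\le5N^3$. ∎

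This rerouting may permute the agents, so it does not yet solve the labelled problem. It does, however, have two useful consequences. Call a transition from $X$ to $Y$ *reversible* if $X$ is reachable from $Y$. The bound in part (b) adapts the use of the condensation in [11], with the lane graph in the role of the input digraph.

**Lemma 10.**

*(a) If $Y$ is reachable from $X$, then there is a cheap run from $X$ to $Y$.*

*(b) Every run contains at most $2(N^2+1)^2$ transitions that are not reversible.*

*Proof.* Consider a run with shapes $X_0,\dots,X_T$.

(a) If $T<2M$, the run is cheap. Otherwise, apply Lemma 9 to its pieces on $[0,M]$ and $[T-M,T]$.

(b) Mark a time if some agent is then on a lane whose strongly connected component in the lane graph differs from that of its previous lane. An agent never returns to a component that it has left, so at most $N^2$ times are marked.

Suppose that the interval $[\tau-M,\tau+1+M]$ lies in $[0,T]$ and contains no marked time. Then all lanes visited by any one agent during this interval lie in a single component. Apply Lemma 9 with the piece on $[\tau+1,\tau+1+M]$ as the *first* run and the piece on $[\tau-M,\tau]$ as the *second*. It follows that $X_\tau$ is reachable from $X_{\tau+1}$.

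Each marked time excludes at most $2M+2$ values of $\tau$, and the two ends of the run together exclude at most $2M$. This gives the bound. ∎

We can now restore the identities of the agents. The construction is the usual one for Schreier generators. Call an effect *basic* if it is the effect of two cheap runs with at most one transition between them.

**Lemma 11.** *If a run starts in shape $X$ and has only reversible transitions, then its effect is $gu$. Here $u$ is the effect of a cheap run, and $g$ lies in a group of permutations of $X$ generated by basic effects.*

*Proof.* Let the transitions be $e_i\colon X_{i-1}\to X_i$ for $1\le i\le m$, with $X_0=X$. All $X_i$ are mutually reachable. By Lemma 10(a), there are effects $u_i\colon X\to X_i$ and $v_i\colon X_i\to X$ of cheap runs. We take $u_0$ to be the identity.

The maps $g_i=u_{i-1}e_iv_i$ and $h_i=u_iv_i$ are basic effects that permute $X$. Since $g_ih_i^{-1}=u_{i-1}e_iu_i^{-1}$, we have
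$$e_1\cdots e_m=(g_1h_1^{-1})\cdots(g_mh_m^{-1})\,u_m . \qquad ∎$$

*Proof of Theorem 6.* Hardness follows from Proposition 3, whose instances are tame and admit no swaps. For anonymous agents, membership follows from Lemma 10(a).

For labelled agents, we use the Reachability Lemma of Babai and Szemerédi [3]. It states that every element of a finite group $G$ can be computed from any generating set by at most $(1+\log_2|G|)^2$ operations, each of which multiplies or inverts generators or earlier results.

In Lemma 11, we have $|G|\le N!$. So polynomially many operations suffice for $g$, and they involve polynomially many generators. Each generator is basic and has a certificate of polynomial size. An inverse $h^{-1}=h^{N!-1}$ takes $O(N\log N)$ products. Hence the effect of a run of reversible transitions has a certificate of polynomial size.

By Lemma 10(b), an arbitrary run consists of $O(N^4)$ such runs and single transitions. Multiplying their effects gives a certificate of polynomial size for the whole run. So we can guess a certificate and check that its last entry is $s(r)\mapsto t(r)$. ∎

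The same decomposition shows that the roundabouts of Proposition 4 are the worst case, up to the constant in the exponent.

**Theorem 12.** *The maximum length of a shortest plan, over all solvable tame instances with at most $n$ vertices, is $\exp(\Theta(\sqrt{n\log n}))$. The same holds for no-wait instances on oriented graphs, and for all instances if the swap rule is dropped.*

*Proof.* The lower bound is Proposition 4. For the upper bound, we use two results. By Landau's theorem [10], a permutation of $k$ points has order at most $\exp((1+o(1))\sqrt{k\ln k})$. Babai and Seress [2] proved that in any permutation group on $k$ points, with any generating set, every element is a product of at most $\exp((1+o(1))\sqrt{k\ln k})$ generators and inverses of generators.

At least every second vertex of a cycle in $H$ belongs to $V$, so $\nu\le2n$. Hence $\Pi=\exp(O(\sqrt{n\log n}))$. Cheap runs have length at most $5N^3\Pi$, so basic effects are realized by runs of length $\exp(O(\sqrt{n\log n}))$.

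The groups in Lemma 11 act on $|R|\le n$ points. Write $g$ as a word in the generators and their inverses by the theorem of Babai and Seress, and replace each inverse by a positive power using Landau's theorem. This realizes $gu$ by a run of length $\exp(O(\sqrt{n\log n}))$. By Lemma 10(b), a plan needs only polynomially many such runs and single transitions. ∎

## 5 Conclusion and Outlook

The gap between NP and PSPACE that was left open in [11], and closed in [12] for agents that can wait everywhere, reappears when waiting is restricted. Both complexities then occur. Undirected grids without waiting are PSPACE-complete. Oriented graphs remain NP-complete whatever the choice of stopping places is allowed to be, although their plans need not be short. In these instances, membership in NP rests on the fact that every plan has only polynomially many irreversible steps.

For the design of transport systems, the result suggests a simple rule: if vehicles can stop at both ends of every two-way section, then solvability always has a certificate of polynomial size.

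Several questions remain. We have not classified the instances in which every two-way edge has at least one stopping place among its ends. Our certificates do not preserve plan length, so they do not settle the problem with a makespan bound given in binary. Finally, the long plans of Proposition 4 depend on simultaneous arrival. We do not know whether tame instances have plans of polynomial length when all destinations are stopping places.

## References

[1] S. Ardizzoni, I. Saccani, L. Consolini, and M. Locatelli. Multi-agent path finding on strongly connected digraphs. In *Proc. IEEE CDC*, 2022.

[2] L. Babai and Á. Seress. On the diameter of permutation groups. *European Journal of Combinatorics*, 13, 1992.

[3] L. Babai and E. Szemerédi. On the complexity of matrix group problems I. In *Proc. FOCS*, 1984.

[4] A. Botea, D. Bonusi, and P. Surynek. Solving multi-agent path finding on strongly biconnected digraphs. *Journal of Artificial Intelligence Research*, 62, 2018.

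[5] J. Brunner, L. Chung, E. D. Demaine, D. Hendrickson, A. Hesterberg, A. Suhl, and A. Zeff. 1×1 Rush Hour with fixed blocks is PSPACE-complete. In *Proc. FUN*, 2021.

[6] R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science*, 343, 2005.

[7] R. A. Hearn and E. D. Demaine. *Games, Puzzles, and Computation*, Chapter 5. A K Peters, 2009.

[8] B. Hoch, F. Liers, S. Neumann, and F. J. Zaragoza Martínez. The non-stop disjoint trajectories problem. *Discrete Optimization*, 2024.

[9] D. Kornhauser, G. Miller, and P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. In *Proc. FOCS*, 1984.

[10] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Mathematik und Physik*, 5, 1903.

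[11] B. Nebel. On the computational complexity of multi-agent pathfinding on directed graphs. In *Proc. ICAPS*, pages 212–216, 2020. arXiv:1911.04871.

[12] B. Nebel. The computational complexity of multi-agent pathfinding on directed graphs. *Artificial Intelligence*, 2024. See also arXiv:2210.04590.

[13] J. B. Orlin. The complexity of dynamic languages and dynamic optimization problems. In *Proc. STOC*, 1981.

[14] J. B. Orlin. Maximum-throughput dynamic network flows. *Mathematical Programming*, 27, 1983.

[15] S. Poljak. Maximum rank of powers of a matrix of a given pattern. *Proceedings of the American Mathematical Society*, 106, 1989.

[16] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4, 1970.

[17] R. Stern et al. Multi-agent pathfinding: Definitions, variants, and benchmarks. In *Proc. SoCS*, 2019.

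[18] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proc. STOC*, 1973.

[19] L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, 30, 1981.

[20] J. Yu and D. Rus. Pebble motion on graphs with rotations: Efficient feasibility tests and planning algorithms. In *Algorithmic Foundations of Robotics XI*, 2015.

[21] M. Zhang, N. Kamiyama, and K. Yoshiwatari. PSPACE-completeness of multi-agent path finding for large agents. arXiv:2608.12955, 2026.
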